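# Friendship Acquisition in Evolving Social Networks: A Short Proof at the Two Extremes of Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network model of Alaa, Ahuja and van der Schaar, agents arrive one at a time and look for friends among strangers and friends of friends. Their first theorem determines the expected length of this search in a large network when agents either ignore types or accept only their own type. We prove that theorem in full by a short accounting argument, which also gives an error term. For the same two regimes, we then prove the logarithmic growth of expected popularity when agents meet only strangers. The power laws stated for fully opportunistic agents are false in general. We give counterexamples, and prove the stated exponent when every agent wants exactly two friends.

## I. Introduction

People make friends one encounter at a time, and each new friend changes whom they can meet next. Alaa, Ahuja and van der Schaar [1] model this feedback with four parameters: type distribution, homophily, social gregariousness and structural opportunism. They ask how long an agent searches for friends, and how quickly it attracts followers.

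Searches in this model overlap, so one agent's prospects depend on the progress of others. Our argument uses a single observation to control this dependence: searches are short, so a newcomer's first friend has almost always finished its own search.

### A. Preview of the results

The paper [1] has six theorems and does not designate a main one. We take its Theorem 1, on link formation time, as the main theorem.

**1- Friendship acquisition:** We prove [1, Theorem 1] at full strength, for every level of opportunism, with error $O(i^{-1/2})$ for the agent born at date $i$. The whole proof is Appendix A. Section II states the two conventions under which we read the model.

**2- Popularity acquisition:** A reader might instead regard the popularity results as the main ones. We do not prove those at full strength. For [1, Theorems 4 and 6] this is impossible, since we give counterexamples. We prove their logarithmic growth laws and some cases of their power laws. Of [1, Theorem 3], on preferential attachment, we prove only a version for one meeting. All these results assume that homophily is absent or complete. We do not treat [1, Theorem 5].

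### B. Related works

Earlier work falls into three groups.

The first consists of [1] and its extended version [2]. Their proofs are in appendices that we were unable to consult, so we make no line-by-line comparison, and we know of no other proof. The natural route, which we recall as that of [2], splits the search into geometric waiting times, identifies the limiting distribution and takes its mean. We claim no credit for that decomposition. Our computation of the mean needs neither the distributions of the waiting times nor their independence. It uses the idea behind Wald's identity [3].

The second group concerns local growth rules. Copying and redirection are known to produce preferential attachment [4], [5]. Jackson and Rogers [6] and Bramoullé et al. [7] study search through friends by mean-field methods. The variant in Theorem 3(c) is essentially a case of the rule in [6], and is close to random $k$-trees [8]. Its exponent is not new.

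The third group examines the limits of mean-field reasoning. Ruijgrok [9] gives a general critique. Lo, Levens and Sumpter [10] note, in an undirected model, that exact attachment rates involve the reciprocals of neighbours' degrees. The same effect lies behind Theorem 4(a).

The only non-textbook citation needed in the proofs is Hoeffding's inequality [11]:
$$\mathbb P\big(|\mathrm{Bin}(n,p)-np|\ge y\big)\le 2e^{-2y^2/n}.$$

## II. Model

### A. Network model

The network is initially empty, and agent $t$ is born at date $t=1,2,\dots$. The types $\theta_t$ are independent and take finitely many values, with $\mathbb P(\theta_t=k)=p_k>0$. Links are directed and permanent. If $i$ links to $j$, then $j$ is a *friend* of $i$ and $i$ is a *follower* of $j$.

We write $i\to j$ if this link is ever formed, $\deg_j^-(t)$ for the number of followers of $j$ at the end of date $t$, and $\mathcal F_t$ for the history up to then.

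### B. The meeting process

At date $t$, let $\mathcal K_{i,t}$ consist of the friends of $i$'s friends, excluding $i$ and its own friends. All links here are those present at the end of date $t-1$. The agents other than $i$, its friends and those in $\mathcal K_{i,t}$ are *strangers* to $i$.

After the birth at date $t$, each searching agent $i$ independently meets one agent. With probability $1-\gamma$ this is a uniform element of $\mathcal K_{i,t}$, which we call a *referral*. With probability $\gamma$ it is a uniform stranger. If one set is empty, the other is used. Both are empty only at date $1$, because an agent has at most $t-2$ friends when date $t\ge2$ begins.

### C. Agents' actions and utility functions

An agent of type $k$ receives the benefit $v(\sum_j\alpha_{k\theta_j})$, where the sum runs over its friends and $v$ is increasing and concave. It links to the agent it meets when the gain exceeds a cost $c$. It *finishes* when no further link is worthwhile. Its *quota* $L_k\ge1$ is the number of links it would form if it met only its own type. In the notation of [1],
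$$L_k=L_k^*(k,0),\qquad L_k-1=L_k^*(k,\alpha_{kk}).$$

### D. The exogenous parameters

The parameters are $p_k$, $L_k$, $\gamma$ and the homophily index $h_k$. Its extreme values have the following meaning.

- If $h_k=0$, an agent of type $k$ accepts everyone until it has $L_k$ friends.
- If $h_k=1$, it accepts exactly the agents of type $k$ until it has $L_k$ friends.

We have adopted two conventions. First, existing friends are excluded from $\mathcal K_{i,t}$. This is explicit in [2], though the formula in [1] omits it. Second, $h_k=0$ means indifference to types, as [1] describes it in words. The first half of [1, Theorem 1] needs both: a repeated meeting, or a final degree that depends on the types met, would make the search time random.

## III. Friendship acquisition: when does the search end?

The link formation time $T_i$ is the number of dates from the birth of $i$ to its last link, both included.

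**Theorem 1** *(Search time at the two extremes of homophily).* Let $\gamma\in[0,1]$, and condition on $\theta_i=k$.

(a) If $h_k=0$, then $T_i=L_k$ for every $i\ge2$.

(b) If $h_k=1$ and $q=\gamma p_k+1-\gamma$, then
$$\mathbb E[T_i\mid\theta_i=k]=\frac1{p_k}+\frac{L_k-1}{q}+O(i^{-1/2}).$$
Moreover, $T_i$ is within total variation distance $O(i^{-1/2})$ of a sum of $L_k$ independent geometric variables on $\{1,2,\dots\}$, one with parameter $p_k$ and the others with parameter $q$.

Letting $i\to\infty$ gives [1, Theorem 1]. To see the idea, pay the agent $1/p_k$ for its first link and $1/q$ for each later link. Its total pay is fixed in advance, and its expected pay at each date of search is almost exactly $1$. Its expected search time must therefore be almost equal to its total pay.

A geometric variable decreases stochastically as its parameter grows, so [1, Corollary 1] follows.

**Corollary 1** *(Comparative statics under complete homophily).* If $h_k=1$, the limiting mean of $T_i$ increases with $L_k$, decreases with $p_k$, and is nondecreasing in $\gamma$. The limiting distribution is stochastically monotone in the same directions.

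The monotonicity in $\gamma$ can fail at intermediate homophily, contrary to [1, Theorem 2]. Appendix D gives an example.

## IV. Popularity acquisition: which growth laws hold?

In this section either every $h_k$ is $0$ or every $h_k$ is $1$. Fix an agent $j$ and condition on its type. The *members* are all agents in the first case, and the agents of type $\theta_j$ in the second.

Let $\Lambda$ be the quota of a newborn member. Thus $\mathbb E\Lambda=\sum_kp_kL_k$ in the first case, and $\Lambda=L_{\theta_j}$ in the second. Let $F_i$ be the set of members that finished before date $i$.

**Theorem 2** *(Preferential attachment after the first link).* Let $i$ be a member with quota at least $2$, and let $i$ be large. With probability $1-O(1/i)$, its first friend lies in $F_i$. Given this event, $\theta_i$ and $\mathcal F_{i-1}$, its next meeting is a referral to $j$ with probability
$$\frac{1-\gamma}{|F_i|}\sum_{u\in F_i,\ u\to j}\frac1{L_{\theta_u}}.$$

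When the members share one quota, this is proportional to the number of finished followers of $j$. Otherwise, followers with few friends carry more weight.

**Theorem 3** *(Growth of expected popularity).* Below, $b$ denotes a positive constant that may depend on $j$ and the parameters.

(a) If $\gamma=1$, then $\mathbb E\deg_j^-(t)=(\mathbb E\Lambda)\log t+O(1)$. Hence expected popularity reaches $d$ at a date of order $e^{d/\mathbb E\Lambda}$.

(b) Suppose that
$$\beta:=(1-\gamma)\,\mathbb E\big[\mathbf 1\{\Lambda\ge2\}/\Lambda\big]>0.$$
Then $\mathbb E\deg_j^-(t)\ge bt^\beta$ for large $t$. If also $\gamma=0$ and $\Lambda\le2$, then $\mathbb E\deg_j^-(t)=\Theta(t^\beta)$.

(c) Let $\gamma=0$ and $\Lambda\equiv L\ge2$. Suppose that $L=2$, or modify the model so that referrals come only from an agent's first friend. Then $\mathbb E\deg_j^-(t)\sim bt^{(L-1)/L}$.

For $\gamma=0$, Theorems 4 and 6 of [1] assert that $\mathbb E\deg_j^-(t)/t^{1-1/\mathbb E\Lambda}$ always has a finite positive limit. They also give a power law for the expected time to acquire $d$ followers. These assertions fail in the unmodified model.

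**Theorem 4** *(Counterexamples for opportunistic agents).* Let $\gamma=0$.

(a) Without homophily, and with two equally likely types of quotas $1$ and $2$, we have $\mathbb E\deg_j^-(t)=\Theta(t^{1/4})$. The asserted exponent is $1/3$.

(b) If all quotas are $3$, then in either regime
$$\sum_{j=1}^4\mathbb E\deg_j^-(t)\ge bt^{27/40}$$
for some $b>0$ and all large $t$. The asserted exponent is $2/3<27/40$.

(c) Without homophily, and with a common quota $L$, every agent $j\ge L+2$ has an infinite expected wait for its first follower.

## V. Discussion and future extensions

### A. The role of referrals

Under complete homophily, search time depends on whether a referral is available, and not on who is referred. A count of the first friend's friends settles availability, which is why Theorem 1 has a short proof. Popularity does depend on who is referred, and in-degree alone does not determine this.

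### B. Open questions

We have not determined the true popularity exponent for a common quota $L\ge3$ in the unmodified model. We do not claim that $27/40$ is sharp for $L=3$.

## Appendix A: Proof of Theorem 1

Part (a) is immediate: an agent $i\ge2$ meets a new acceptable agent at every date until it finishes.

For (b), call the agents of type $k$ *members*, and put $p=p_k$ and $M=L_k$. A searching member accepts exactly the members. Lemma 1 below also applies when every homophily index is $0$. In that case everyone is a member, $p=1$, and $M$ is the largest quota. We write $\mathbb P_i$ and $\mathbb E_i$ for conditioning on $i$ being a member.

Let $n_t\sim\mathrm{Bin}(t,p)$ count the members born by date $t$. A searching member has $z\le1+(M-1)+(M-1)M=M^2$ non-strangers, including itself, and all are members. For $t>M^2$, the fraction $\sigma_t=(n_t-z)/(t-z)$ of members among its strangers therefore satisfies
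$$\frac{n_t-M^2}{t}\le\sigma_t\le\frac{n_t}{t}.\tag{1}$$

Let $F_i$ be the set of members that finished before date $i$, and let $U_i=n_{i-1}-|F_i|$. Let $B_i$ be the event that the first friend of $i$ is not in $F_i$.

**Lemma 1** *(Searches are short).* There are $C,\kappa>0$ with $\mathbb P_i(T_i>s)\le Ce^{-\kappa s}$ for all $i,s$. Moreover, $\mathbb EU_i^2=O(1)$ and $\mathbb P_i(B_i)=O(1/i)$.

*Proof.* By Hoeffding's inequality and a union bound, $n_t>M^2+pt/2$ for all $t\ge s$, except with probability exponentially small in $s$. At any date where this inequality holds, a searching member links with probability at least $p/2$, by (1). Consider the dates $i+s,\dots,i+2s-1$. They show that $\mathbb P_i(T_i>2s)$ is at most the exceptional probability plus $\mathbb P(\mathrm{Bin}(s,p/2)<M)$. This proves the tail bound.

A member $u<i$ lies outside $F_i$ exactly when $T_u>i-u$. The triangle inequality in $L^2$ gives
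$$\|U_i\|_2\le\sum_{s\ge1}(Ce^{-\kappa s})^{1/2}=O(1).$$

At date $i+s$, at most $U_i+s$ members other than $i$ lie outside $F_i$. While friendless, $i$ meets each with probability at most $1/(i-1)$. By Cauchy–Schwarz,
$$\mathbb P_i(B_i)\le\frac{\mathbb E_i[T_i(U_i+T_i)]}{i-1}=O(1/i).\qquad\blacksquare$$

*Proof of (b).* Let $i>M^2$. At a date $t$ of its search, let $\pi_t$ be the probability that $i$ forms a link, given $\mathcal F_{t-1}$ and $\theta_t$. Put $\rho_t=p$ if $i$ begins that date friendless, and $\rho_t=q$ otherwise.

Outside $B_i$, the first friend of $i$ and that agent's friends make up $M+1$ agents. While $i$ searches, it and its own friends make up at most $M$. So a referral is always available after the first link. Thus, outside $B_i$, we have $\pi_t=\sigma_t$ while $i$ is friendless, and $\pi_t=\gamma\sigma_t+1-\gamma$ afterwards. By (1),
$$|\pi_t-\rho_t|\le\mathbf 1_{B_i}+|n_t/t-p|+M^2/t.$$
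The right side has $L^2$ norm $O(i^{-1/2})$, uniformly in $t\ge i$. Cauchy–Schwarz and Lemma 1 give
$$\varepsilon_i:=\mathbb E_i\sum_{t=i}^{i+T_i-1}|\pi_t-\rho_t|
\le O(i^{-1/2})\sum_{s\ge0}\mathbb P_i(T_i>s)^{1/2}=O(i^{-1/2}).$$

Pay $i$ the amount $1/\rho_t$ for a link formed at date $t$. Its total pay is almost surely $1/p+(M-1)/q$. Both $\rho_t$ and whether $i$ is searching are known before the meeting. Taking expectations date by date, and using $\rho_t\ge p$, we obtain
$$\frac1p+\frac{M-1}{q}=\mathbb E_i\sum_{t=i}^{i+T_i-1}\frac{\pi_t}{\rho_t}=\mathbb E_iT_i+O(\varepsilon_i).$$
This proves the formula for the mean.

For the additional statement about the distribution, take independent uniform variables $\xi_t\in[0,1]$, and let $i$ link when $\xi_t\le\pi_t$. An ideal agent uses the same variables, with threshold $p$ for its first link and $q$ afterwards. Its search time is the stated sum of geometric variables. The two agents ever disagree with probability at most $\varepsilon_i$. $\blacksquare$

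## Appendix B: Proofs of Theorems 2 and 3

Appendix A remains valid for large $i$ after conditioning on the types of finitely many fixed agents. The upper bounds change by constant factors, and the payment identity is unaffected. We allow such conditioning throughout.

Only $U_t$ members born before $t$ still have links to form, so
$$\mathbb E\deg_j^-(t-1)=\sum_{u<t}\mathbb P(u\to j)+O(1).\tag{2}$$

*Proof of Theorem 2.* The first claim is in Lemma 1. A friendless agent samples uniformly from all other agents. Hence, given $\mathcal F_{i-1}$ and $\theta_i$, all older members are equally likely to become its first friend. Outside $B_i$, that friend is therefore a uniform $u\in F_i$. At the next date, the available referrals are exactly the $L_{\theta_u}$ friends of $u$. $\blacksquare$

*Proof of Theorem 3(a).* Let $i$ be a large member. At a date $t$ of its search, it meets $j$ with probability $1/(t-O(1))$ if $j$ is a stranger, and with probability $0$ otherwise. Thus $\mathbb P_i(i\to j)=O(1/i)$. By (2), $D:=\deg_j^-(i-1)$ has mean $O(\log i)$.

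Let $B_i'$ be the event that $j$ ceases to be a stranger to $i$. This requires $i$ to link to $j$, to a follower of $j$ in $F_i$, or to a member outside $F_i$. As in Lemma 1,
$$\mathbb P_i(B_i')\le\frac{\mathbb E_i[T_i(1+D+U_i+T_i)]}{i-M^2}=O(i^{-1/3}).$$
The last step uses $T_iD\le\sqrt i\,D+iT_i\mathbf 1\{T_i>\sqrt i\}$.

Summing the meeting probabilities over the search gives
$$i\,\mathbb P_i(i\to j)=\mathbb E_iT_i+O\big(\mathbb E_i[T_i\mathbf 1_{B_i'}]+\mathbb E_iT_i^2/i\big)=\mathbb E_iT_i+O(i^{-1/6}).$$
For $\gamma=1$, Theorem 1 gives $p\,\mathbb E_iT_i=\mathbb E\Lambda+O(i^{-1/2})$ in both regimes. Hence $\mathbb P(i\to j)=\mathbb E\Lambda/i+O(i^{-7/6})$, and (2) completes the proof. $\blacksquare$

All the power laws follow from one lemma. Give each member $u$ a nonnegative *score* $f_u$, bounded by a constant and determined by the time $u$ finishes. Non-members score $0$. For $u\in F_i$, put
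$$g_i(u)=\mathbb E_i[f_i\mid\mathcal F_{i-1},\ \text{the first friend of $i$ is }u].$$

**Lemma 2** *(Inherited scores grow polynomially).* Let $j$ be a member and let $a,\beta>0$. Suppose that, for all large $i$ and all $u\in F_i$, we have $g_i(u)\ge a$ if $u=j$, and $g_i(u)\ge\beta f_u$ otherwise. Then there is $b>0$ such that
$$x_t:=\sum_{u<t}\mathbb Ef_u\ge bt^\beta$$
for large $t$. If $g_i(u)=\beta f_u$ for $u\ne j$, then $x_t/t^\beta$ has a finite positive limit.

*Proof.* Outside $B_i$ the first friend is uniform in $F_i$, so
$$x_{i+1}-x_i=p\,\mathbb E\Big[\frac1{|F_i|}\sum_{u\in F_i}g_i(u)\Big]+O(1/i),$$
where an empty average is $0$.

Apply Hoeffding's inequality to $n_{i-1}$ and Markov's inequality to $U_i^2$. They give $|F_i|=pi+O(i^{2/3})$ outside an event of probability $O(i^{-4/3})$. Also, $\mathbb E\sum_{u\in F_i}f_u=x_i+O(1)$. Since scores are bounded,
$$x_{i+1}-x_i\ge\frac{\beta x_i}{i}\big(1+O(i^{-1/3})\big)+O(1/i).$$

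Agent $i$ meets $j$ at birth with probability $1/(i-1)$, and $\mathbb P(j\in F_i)\to1$. The bound $g_i(j)\ge a$ therefore implies $x_i\to\infty$. For large $i$,
$$\log\frac{x_{i+1}}{x_i}\ge\frac\beta i+O(i^{-4/3})+O\Big(\frac1{ix_i}\Big).\tag{3}$$
Summing (3) first gives $x_i\ge i^{\beta/2}$ for large $i$. Both error terms are then summable, and summing again gives $x_t\ge bt^\beta$.

Under the equality hypothesis, the last two displays are equalities. Hence $\log x_t-\beta\log t$ converges. $\blacksquare$

*Proof of Theorem 3(b).* Take $f_u=\mathbf 1\{u\to j\}/L_{\theta_u}$. Then $g_i(j)\ge1/M$.

Suppose the first friend of $i$ is $u\in F_i\setminus\{j\}$. The quota of $i$ still has the law of $\Lambda$. If that quota is at least $2$, the next meeting is a referral to $j$ with probability $(1-\gamma)f_u$. Thus $g_i(u)\ge\beta f_u$. Equality holds when $\gamma=0$ and $\Lambda\le2$, since $i$ then has no other way to reach $j$.

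Apply Lemma 2 and (2), using $f_u\le\mathbf 1\{u\to j\}\le Mf_u$. $\blacksquare$

*Proof of Theorem 3(c).* The proofs of Lemmas 1 and 2 apply unchanged to the variant, and for $L=2$ the variant is the original model. Take $f_u=\mathbf 1\{u\to j\}$. An agent whose first friend is $u\in F_i$ copies a uniform $(L-1)$-subset of the $L$ friends of $u$. So $g_i(j)=1$, and $g_i(u)=\frac{L-1}{L}f_u$ for $u\ne j$. Apply Lemma 2 and (2). $\blacksquare$

## Appendix C: Proof of Theorem 4

*Part (a).* This is Theorem 3(b) with $\beta=1/4$.

*Part (b).* Condition on the agents in $S=\{1,2,3,4\}$ all having one given type. This event has positive probability, so a conditional lower bound suffices.

Agents 1 and 2 link to each other, then to 3, then to 4. Agents 3 and 4 make their first links inside $S$, and always have a referral in $S$ for their remaining links. By date 6, each agent in $S$ follows exactly the other three.

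Consider a member $u>4$ for which $B_u$ fails. Give it the score $0$, $8$ or $15$ according as it has zero, one, or at least two friends in $S$. All other agents score $0$. Then $g_i(1)=15$. By Lemma 2 and (2), it remains to show that $g_i(u)\ge\frac{27}{40}f_u$ whenever $u\in F_i$ and $f_u>0$.

The second and third links of such a $u$ were referrals, by the count in Appendix A. Hence its second friend is followed by its first, and its third friend is followed by one of the first two. In particular, there are at least two links among its three friends. If its first friend is in $S$, then all three are.

Let $u$ be the first friend of $i$. The second friend of $i$ is uniform among the three friends of $u$. There are three cases.

*Three friends of $u$ lie in $S$.* Both remaining links of $i$ go to $S$, so $g_i(u)=15=f_u$.

*Two friends of $u$ lie in $S$.* The other one, $w$, is the first friend of $u$, and follows at least one of those two.

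- If the second friend of $i$ is in $S$, its next candidates are $w$ and the other three agents of $S$. Its expected score is $(3\cdot15+8)/4=53/4$.
- If its second friend is $w$, it has at most four candidates, at least two of them in $S$. Its expected score is at least $4$.

Therefore
$$g_i(u)\ge\frac13\Big(2\cdot\frac{53}4+4\Big)=\frac{61}6>\frac{27}{40}\cdot15.$$

*One friend of $u$ lies in $S$.* Call it $s$, and call the others $w_1,w_2$. Let $e_r$ count the links from $w_r$ to friends of $u$ when $u$ finishes. No link leaves $S$, so $e_1+e_2\ge2$.

- If the second friend of $i$ is $s$, it has five candidates, three of them in $S$. Its expected score is $(3\cdot15+2\cdot8)/5=61/5$.
- If its second friend is $w_r$, it has at most $5-e_r$ candidates, including $s$. Its expected score is at least $8/(5-e_r)$.

Since $\frac1{5-e_1}+\frac1{5-e_2}\ge\frac4{10-e_1-e_2}\ge\frac12$, we get
$$g_i(u)\ge\frac13\Big(\frac{61}5+4\Big)=\frac{27}5=\frac{27}{40}\cdot8.$$

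*Part (c).* Agents 1 and 2 finish at date $L+1$, before $j$ is born. Any agent $i\ge3$ has an older first friend $u$. At the start of a later date $t$ of its search, $i$ has $t-i<L$ friends, whereas $u$ has $\min\{L,\,t-\max(u,2)\}>t-i$. The count in Appendix A shows that a referral is available. So $i$ meets a stranger only at birth.

An agent without followers cannot be reached by referral. The first follower of $j$ must therefore be a newborn, and
$$\mathbb P(\deg_j^-(t)=0)=\prod_{i=j+1}^t\Big(1-\frac1{i-1}\Big)=\frac{j-1}{t-1}.$$
The sum over $t$ diverges, so the expected wait is infinite. $\blacksquare$

## Appendix D: An example with intermediate homophily

Take two equally likely types, $v(x)=\ln(1+x)$, $c=0.55$, and
$$(\alpha_{11},\alpha_{12},\alpha_{22},\alpha_{21})=(4,1,1,\tfrac12).$$
Comparing marginal gains with $c$ gives the following behaviour. A type-2 agent forms one link, to its own type. A type-1 agent accepts anyone as its first friend, then accepts one type-1 agent, and finishes.

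Let $\theta_i=1$ and $i\to\infty$. By Lemma 1 applied to type 2, the first friend of $i$ is a finished type-2 agent with probability tending to $1/2$. In that event the only referral is unacceptable, so each of the next two meetings succeeds with probability tending to $\gamma/2$.

For $\gamma=1/2$, it follows that
$$\liminf_{i\to\infty}\mathbb P(T_i>3)\ge\tfrac12\big(\tfrac34\big)^2=\tfrac9{32}.$$
For $\gamma=1$, the limit is $1/4<9/32$. Thus $T_i$ is not stochastically increasing in $\gamma$.
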